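\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{Minimax rate for clustered panel models with many groups and unclassifiable units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\onehalfspacing

\maketitle

\begin{abstract}
We determine how precisely group-specific intercepts can be estimated when units are too noisy to be classified. The panel has $N$ units, $T$ periods and $G$ latent groups of average size $n=N/G$, with means at least $M$ apart. Errors are independent, with unknown distributions and bounded kurtosis. A fixed share of at least $qn$ units in each group has error variance at most $\sigma^2$, and the other variances are unrestricted. With $\kappa=4\pi^2\sigma^2/(M^2T)$, the minimax squared error, truncated at $M^2$ and averaged over groups, is of exact order
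\[
M^2\min\left\{1,\ \frac{e^{\kappa}-1}{(1+\kappa)\,n}\right\}.
\]
The upper bound holds for every $G$ if $T\gtrsim\log^4N$. The lower bound holds if $q\le1/4$, $n\gtrsim\log(2G)$ and, when $\kappa>1$, $G\gtrsim\kappa\log(4\kappa)$. Under these conditions, with $n\to\infty$, consistent estimation is possible if and only if $\kappa-\log n-\log\log n\to-\infty$. By contrast, existing guarantees of correct classification require $\kappa\lesssim1/\log N$.
\par\vspace{4mm}
\textit{Keywords:} Panel data, latent groups, misclassification, minimax rate, many groups, super-resolution.
\par\vspace{1mm}
\textit{JEL codes:} C14, C23, C38
\end{abstract}

\section{Introduction}

Latent group models describe the heterogeneity in a panel by a finite list of coefficient values and an unknown assignment of units to these values (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). The usual theory shows that the assignment is recovered without error and then treats it as known. Dzemski and Okui (2021) weaken the first step. Their model has group-specific intercepts that are $M$ apart and unit-specific error variances $\sigma_i^2$. They prove that \emph{kmeans} correctly classifies the units with $\sigma_i\le(M/140)\sqrt{T/\log N}$, and that it keeps the root $NT$ rate if the other units are few enough. Their condition allows at most $o(\sqrt{N/T})$ such units. They end by suggesting that harder classification should mean less precise coefficients.

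This suggestion raises a question about the model itself. How noisy can the units be before no method can learn the group means, and how quickly is precision lost on the way? We answer this question up to constant factors when there are sufficiently many groups.

The answer depends on the noise index $\kappa=4\pi^2\sigma^2/(M^2T)$ and the average group size $n$. Relative to an oracle that knows the memberships, the best attainable squared error is larger by a factor of order $e^{\kappa}/(1+\kappa)^2$, until it reaches the trivial level $M^2$. Misclassification therefore costs only a constant factor while $\kappa$ is bounded. For $\kappa=\gamma\log n$ with $0<\gamma<1$ the estimation error is $Mn^{-(1-\gamma)/2+o(1)}$, and consistency is lost at $\kappa=\log n+\log\log n+O(1)$. The largest variance that permits estimation exceeds the classification threshold above by a factor of order $\log n\log N$.

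The upper bound holds for any number of groups, unknown error distributions and unknown unit-specific variances. It requires independent errors with bounded kurtosis, a fixed share of units with variance at most $\sigma^2$ in each group, and $T\gtrsim\log^4N$. If only $\log N=o(T)$, the same bound holds with $\kappa$ replaced by $(1+o(1))\kappa$. The lower bound already holds for Gaussian errors with a known common variance. For $\kappa>1$ it needs $G\gtrsim\kappa\log(4\kappa)$ groups, and $G\gtrsim\log n\log\log n$ suffices for all values of $\kappa$. It also needs $n\gtrsim\log(2G)$.

Recent panel work on misclassification has different aims. Nishi and Okui (2026) study inference on unit-specific coefficients when few enough units are misclassified that the group-level estimates have no first-order bias. Langevin (2026) studies bias reduction for mixture estimators. In the regime that interests us most, $\kappa\to\infty$, even a researcher who knows the group means may assign almost every unit to a wrong group.

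For mixtures with a known kernel, Heinrich and Kahn (2018) and Wu and Yang (2020) obtain the optimal dependence on the sample size for a given number of components. Regev and Vijayaraghavan (2017) and Qiao et al.\ (2022) study the order of separation at which many Gaussian components can be learned from polynomially many observations. Closest to our analysis is the theory of super-resolution. Following Ingham (1936), Moitra (2015) shows that $1/M$ is the critical frequency for recovering $M$-separated atoms from Fourier data. Combined with Gaussian deconvolution, this threshold anticipates the constant $4\pi^2$ in $\kappa$. Diederichs (2019) and Hockmann and Kunis (2021) prove stability inequalities for pairs of separated measures, and our Lemma~\ref{lem:stability} uses a kernel of their type.

We add three things. Our stability inequality tracks exactly how its constant degenerates at the critical frequency. Our lower bound matches it with positive mixtures whose groups all have comparable size. Finally, neither knowledge of the error distribution nor a bound on the range of the means is needed to attain the rate. To our knowledge, the resulting rate is new even for Gaussian mixtures with known variance.

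Like Dzemski and Okui (2021), we work with scalar intercepts. Unlike them, we assume cross-sectional independence and do not derive a limit distribution.

\section{Setting}

Each unit $i=1,\dots,N$ belongs to a group $g_i\in\{1,\dots,G\}$, and we observe
\[
y_{it}=\mu_{g_i}+\sigma_iv_{it},\qquad t=1,\dots,T.
\]
The means, the memberships and the scales $\sigma_i>0$ are unknown and nonrandom. Let $N\ge3$ and $n=N/G$. The design is described by a lower bound $M$ on the distance between group means, a noise level $\sigma$, and a lower bound $qn$ on the number of units in each group with $\sigma_i\le\sigma$. Define
\begin{equation}\label{eq:rate}
\kappa=\frac{4\pi^2\sigma^2}{M^2T},\qquad V(\kappa)=\frac{e^\kappa-1}{1+\kappa},\qquad r=\min\left\{1,\frac{V(\kappa)}{n}\right\}.
\end{equation}

Group labels are arbitrary, so an estimator of $A=\{\mu_1,\dots,\mu_G\}$ is a nonempty finite set $\hat A\subset\mathbb R$. Let $d(x,B)=\min\{\dist(x,B)/M,1\}$. We use the loss
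\[
L(\hat A)=\frac1G\sum_{a\in A}d(a,\hat A)^2+\frac1G\sum_{a\in\hat A}d(a,A)^2 .
\]
A set is \emph{$M$-separated} if its points are at least $M$ apart. If $A$ and $\hat A$ are $M$-separated and $G\,L(\hat A)<1/4$, then $\hat A$ has exactly $G$ points. In that case, after relabeling, $M^2L(\hat A)=2G^{-1}\sum_g(\hat\mu_g-\mu_g)^2$.

Our estimator never assigns a unit to a group. It estimates the Fourier transform of the distribution of the unit means and fits a separated measure to it. Write $\F\nu(\xi)=\int e^{2\pi\ii\xi x}\,d\nu(x)$. Fix $\delta\in(0,1/10]$ and put $\kappa_\delta=(1+8\delta)\kappa$.

\emph{Step 1: screening.} Let $R=\lceil16\log N\rceil$, $b=\lfloor\delta T/R\rfloor$ and $T_0=Rb$. Split the first $T_0$ periods into $R$ blocks of length $b$. For unit $i$, let $m_i$ be the median of the block means and $\hat\sigma_i^2$ the median of the block variances, computed with divisor $b$. These are median-of-means estimators (see Devroye et al., 2016). Retain the units in $\hat{\mathcal I}=\{i:\hat\sigma_i^2\le(1+\delta)\sigma^2\}$. If there are none, set $\hat A=\{0\}$.

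\emph{Step 2: Fourier statistic.} Let $\lambda=(1-2\delta)T$, draw $J_1,\dots,J_N$ independently from the Poisson distribution with mean $\lambda$, and compute
\begin{equation}\label{eq:chat}
\hat c(\xi)=\sum_{i\in\hat{\mathcal I}}e^{2\pi\ii\xi m_i}\prod_{t=T_0+1}^{\min\{T_0+J_i,T\}}\left(1+\frac{2\pi\ii\xi\,(y_{it}-m_i)}{\lambda}\right).
\end{equation}
A product of Poisson length is a known device for estimating the exponential of a mean without bias (Beskos et al., 2006; for a recent use see Chen et al., 2026).

\emph{Step 3: fitting.} Let $\mathcal C$ be the set of nonzero discrete measures with total mass at most $N$ whose atoms have mass at least $qn$ and lie in $[\min_im_i-\sigma,\max_im_i+\sigma]$. Let $\mathcal C_M$ be the subset with $M$-separated support. With $\varepsilon=1/(1+\kappa_\delta)$, let $\hat A$ be the support of a minimizer of
\begin{equation}\label{eq:criterion}
\int(1+\varepsilon-M^2\xi^2)_+\,|\hat c(\xi)-\F\nu'(\xi)|^2\,d\xi
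\end{equation}
over $\nu'\in\mathcal C_M$. The criterion is continuous and $\mathcal C_M$ is compact, so a measurable minimizer exists. As with \emph{kmeans}, the problem is not convex, and our results concern a global minimizer. The procedure uses $M$, $\sigma$ and the number $qn$, but not $G$.

\section{Main results}

Fix $K\ge3$ and $q\in(0,1/4]$. Let $\mathcal P$ be the class of data distributions that satisfy the following conditions.

\begin{assumption}\label{as:main}
\begin{enumerate}[label=\roman*)]
\item\label{as:err} The $v_{it}$ are independent across $i$ and $t$, with $\E v_{it}=0$, $\E v_{it}^2=1$ and $\E v_{it}^4\le K$.
\item\label{as:sep} $|\mu_g-\mu_h|\ge M$ whenever $g\ne h$.
\item\label{as:size} Every group contains at least $qn$ units with $\sigma_i\le\sigma$.
\end{enumerate}
\end{assumption}

Part~\ref{as:err} lets the error distribution change with $i$ and $t$, and it does not require exponential tails. Part~\ref{as:sep} is group separation. There is no bound on the range of the means. Part~\ref{as:size} leaves the variances of up to $(1-q)N$ units completely free, and they may be related to the memberships in any way. The remaining units need not be classifiable either, because $\sigma^2$ may exceed $M^2T$.

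We require that
\begin{equation}\label{eq:length}
\delta^3T\ge500K\log N .
\end{equation}
Some $\delta\to0$ satisfies this whenever $\log N=o(T)$, which is implied by the asymptotic sequence of Dzemski and Okui (2021).

Let $\nu=\sum_{i\in\hat{\mathcal I}}\mathbf 1_{\mu_{g_i}}$, where $\mathbf 1_x$ is the unit point mass at $x$. The first lemma shows that $\hat c$ estimates $\F\nu$ with the same variance bound as Gaussian deconvolution, apart from the factor $1+8\delta$ in the exponent.

\begin{lemma}[Fourier statistic]\label{lem:fourier}
Suppose that Assumption~\ref{as:main} and \eqref{eq:length} hold. Let $W\ge0$ be a nonrandom weight function and let $x>0$. With probability at least $1-1/x-2/N$, the measure $\nu$ has support $A$, belongs to $\mathcal C_M$, and satisfies
\[
\int W|\hat c-\F\nu|^2\,d\xi\le xN\int W(\xi)\left(e^{\kappa_\delta M^2\xi^2}-1\right)d\xi .
\]
\end{lemma}

The variance grows very quickly with the frequency, so we must use as few frequencies as possible. The second lemma shows that frequencies just above $1/M$ are enough.

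\begin{lemma}[Stability at the critical frequency]\label{lem:stability}
Let $M=1$ and $\varepsilon>0$. Let $\nu=\sum_{a\in B}w_a\mathbf 1_a$ and $\nu'=\sum_{a\in B'}w'_a\mathbf 1_a$ be positive measures on nonempty finite $1$-separated sets $B$ and $B'$. Then
\[
\sum_{a\in B}w_a^2\,d(a,B')^2+\sum_{a\in B'}w_a'^2\,d(a,B)^2\le\frac1\varepsilon\int(1+\varepsilon-\xi^2)_+\,|\F\nu-\F\nu'|^2\,d\xi .
\]
\end{lemma}

The two measures need not be close or have equally many atoms, and the constant does not depend on the number of atoms. Two features determine the polynomial factor in $V$. The constant is $1/\varepsilon$, and the weight vanishes at the edge of the frequency band, where $\hat c$ is noisiest.

\begin{theorem}[Upper bound]\label{th:upper}
Suppose that Assumption~\ref{as:main} and \eqref{eq:length} hold. Then $L(\hat A)\le1+1/q$ and, for every $x>0$,
\[
P\left(L(\hat A)>x\,\frac{300\,V(\kappa_\delta)}{q^2n}\right)\le\frac1x+\frac2N .
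\]
\end{theorem}

For $\kappa=O(1)$ the theorem gives $M^2L(\hat A)=O_p(\sigma^2/(nT))$, which is the rate under known memberships. With $G$ and $\sigma$ fixed this is the root $NT$ rate. If $GV(\kappa_\delta)/n\to0$, the number of groups is also estimated correctly with probability approaching one.

The next theorem shows that the exponential factor and its polynomial correction are both unavoidable.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $c_*,C_*>0$ with the following property. Suppose that $n\ge C_*\log(2G)$ and that either $\kappa\le1$ or $G\ge C_*\kappa\log(4\kappa)$. Then every estimator $\tilde A$, possibly randomized, satisfies
\[
\sup_{P\in\mathcal P}P\big(L(\tilde A)\ge c_*r\big)\ge\frac18 .
\]
This remains true if the errors are known to be Gaussian, all $\sigma_i$ are known to equal $\sigma$, and $G$ is known.
\end{theorem}

The least favorable designs have almost equally spaced means. We shift a run of about $\kappa$ neighboring means smoothly and adjust the group sizes at the same time. The adjustment cancels the effect of the shift at low frequencies exactly, apart from boundary terms. What remains is concentrated near frequency $1/M$, where the noise damps it by $e^{-\kappa/2}$.

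\begin{corollary}[Minimax rate]\label{cor:rate}
Let $N\to\infty$ with $n/\log N\to\infty$ and $G/(\log n\log\log n)\to\infty$. The values of $M$ and $\sigma$ may vary arbitrarily. All stochastic orders are uniform over $\mathcal P$.
\begin{enumerate}[label=\roman*)]
\item If $T/\log^4N\to\infty$, then $\delta=1/(10\log N)$ gives $L(\hat A)=O_p(r)$, and no estimator has loss $o_p(r)$. Consequently:
\begin{enumerate}[label=\alph*)]
\item for $\kappa=o(n)$, the oracle rate $M^2L=O_p(\sigma^2/(nT))$ is attainable if and only if $\kappa=O(1)$;
\item $L=o_p(1)$ is attainable if and only if $\kappa-\log n-\log\log n\to-\infty$.
\end{enumerate}
\item Suppose only that $\log N=o(T)$, and let $\kappa/\log n\to\gamma$. If $0<\gamma<1$, the minimax rate of $L$ is $n^{-(1-\gamma)+o(1)}$. If $\gamma>1$, no estimator is consistent.
\end{enumerate}
\end{corollary}

The corollary turns the suggested trade-off between classification and precision into a formula. With Gaussian errors and known means, two groups at distance $M$ are confused with probability $p=\Phi(-\pi/\sqrt\kappa)$. Hence $\kappa=\{\pi/\Phi^{-1}(p)\}^2$, and the loss relative to the oracle, $V(\kappa)/\kappa\asymp e^\kappa/(1+\kappa)^2$, is a function of $p$ alone. It is bounded as long as $p$ stays away from $1/2$.

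Since the rate is sensitive to $M$, it is useful to know that $M$ need not be supplied. Put $s_\delta^2=(1+8\delta)\sigma^2/T$ and
\[
W_*(\xi)=\frac{s_\delta\exp(-4\pi^2s_\delta^2\xi^2)}{1+s_\delta^2\xi^2}.
\]
Fix $x>0$. Among the measures $\nu'\in\mathcal C$ with $\int W_*|\hat c-\F\nu'|^2\le\pi xN$, choose one that maximizes the smallest gap between atoms, and let $\hat A_*$ be its support. A single atom has gap $\infty$. If there is no maximizer, set $\hat A_*=\{0\}$.

\begin{theorem}[Unknown separation]\label{th:adapt}
Suppose that Assumption~\ref{as:main} and \eqref{eq:length} hold and that $\kappa\ge1$. For an absolute constant $C$, with probability at least $1-1/x-2/N$,
\[
L(\hat A_*)\le Cx\,\frac{\kappa_\delta^{3/2}e^{\kappa_\delta}}{q^2n}.
\]
\end{theorem}

This bound exceeds that of Theorem~\ref{th:upper} by a factor of order $\kappa^{5/2}$. The polynomial rates in Corollary~\ref{cor:rate} are therefore attainable without knowledge of $M$.

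\section{Conclusion}

In a clustered panel with independent errors and sufficiently many separated groups, the price of not knowing the memberships is a factor of order $e^\kappa/(1+\kappa)^2$ in squared error. The group means remain estimable for error variances up to about $M^2T\log n/(4\pi^2)$, far beyond the point at which classification fails. When $T\gtrsim\log^4N$, unknown error distributions and a fixed share of arbitrarily noisy units change the rate only by a constant.

Several questions remain. When $\kappa$ is large and $G$ is of smaller order than $\kappa\log\kappa$, our upper bound is valid but we do not claim that it is sharp. We have not given a polynomial-time algorithm that attains the rate. Vector-valued coefficients and dependent errors are also outside our results.

\appendix

\section{Appendix: Mathematical proofs}

Rescaling the data changes neither $\kappa$ nor $L$, and the estimators are scale equivariant. We therefore set $M=1$ throughout. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

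\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Call a block good for unit $i$ if the block average of $v_{it}^2$ is within $\delta/2$ of one and the squared block average of $v_{it}$ is at most $\delta/2$. Since $R\le17\log N$, condition \eqref{eq:length} gives $b\ge24K/\delta^2$. By Chebyshev's inequality, a block fails to be good with probability at most
\[
\frac{4K}{b\delta^2}+\frac{2}{b\delta}\le\frac14 .
\]
By Hoeffding's inequality, more than half of the blocks of unit $i$ are good with probability at least $1-e^{-R/8}\ge1-N^{-2}$. Hence the event
\[
\mathcal E=\left\{(m_i-\mu_{g_i})^2\le\delta\sigma_i^2\ \text{ and }\ |\hat\sigma_i^2-\sigma_i^2|\le\delta\sigma_i^2\ \text{ for all }i\right\}
\]
has probability at least $1-1/N$. On $\mathcal E$, every unit with $\sigma_i\le\sigma$ is retained and has $|m_i-\mu_{g_i}|\le\sigma$. Thus $\nu$ has support $A$ and belongs to $\mathcal C_M$. Moreover, every retained unit has $\sigma_i^2\le\sigma^2(1+\delta)/(1-\delta)$.

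For the analysis, continue each series beyond $T$ with independent standard normal $v_{it}$. Let $c_i(\xi)$ be the $i$th summand of \eqref{eq:chat} with the product running up to $T_0+J_i$. We have $T-T_0\ge\lambda+\delta T$, and the Poisson tail bound gives
\[
P(J_i>\lambda+\delta T)\le\exp\left(-\frac{\delta^2T^2}{2(\lambda+\delta T)}\right)\le e^{-\delta^2T/2}\le N^{-2}.
\]
So $\hat c=\sum_{i\in\hat{\mathcal I}}c_i$ with probability at least $1-1/N$.

Let $\E_0$ denote expectation given the first $T_0$ periods of all units, and put $\Delta_i=\mu_{g_i}-m_i$. Conditionally on these periods the $c_i$ are independent. Independence over time and the identity $\E(1+z/\lambda)^{J_i}=e^z$ yield
\begin{align*}
\E_0\,c_i(\xi)&=e^{2\pi\ii\xi m_i}\,\E_0\left(1+\frac{2\pi\ii\xi\Delta_i}{\lambda}\right)^{J_i}=e^{2\pi\ii\xi\mu_{g_i}},\\
\E_0|c_i(\xi)|^2&=\E_0\left(1+\frac{4\pi^2\xi^2(\sigma_i^2+\Delta_i^2)}{\lambda^2}\right)^{J_i}=\exp\left(\frac{4\pi^2\xi^2(\sigma_i^2+\Delta_i^2)}{\lambda}\right).
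\end{align*}
On $\mathcal E$, for retained units,
\[
\frac{\sigma_i^2+\Delta_i^2}{\lambda}\le\frac{(1+\delta)^2}{(1-\delta)(1-2\delta)}\,\frac{\sigma^2}{T}\le(1+8\delta)\frac{\sigma^2}{T}.
\]
Therefore $\E_0|\sum_{i\in\hat{\mathcal I}}c_i(\xi)-\F\nu(\xi)|^2\le N(e^{\kappa_\delta\xi^2}-1)$ on $\mathcal E$. Integrate against $W$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $h_0$ be the indicator of $[-1/2,1/2]$, let $h(x)=(1+\cos2\pi x)h_0(x)$, and define
\[
\psi=h*(h_0+\varepsilon h).
\]
Both factors are even, nonnegative and nonincreasing on $[0,\infty)$. They are thus mixtures of indicators of centered intervals, and $\psi$ has the same three properties. In addition, $\psi$ is continuous and vanishes outside $(-1,1)$. Direct integration gives
\[
\F h(\xi)=\frac{\sin\pi\xi}{\pi\xi(1-\xi^2)},\qquad \F h_0(\xi)=(1-\xi^2)\F h(\xi).
\]
Since $|\F h|\le\int h=1$,
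\begin{equation}\label{eq:psihat}
\F\psi(\xi)=(1+\varepsilon-\xi^2)\,\F h(\xi)^2\le(1+\varepsilon-\xi^2)_+ .
\end{equation}
At the integers, $\F\psi(0)=1+\varepsilon$, $\F\psi(\pm1)=\varepsilon/4$ and $\F\psi(j)=0$ for $|j|\ge2$. These are the Fourier coefficients of $\sum_j\psi(\cdot+j)$. Hence $\psi(u)+\psi(1-u)=1+\varepsilon+(\varepsilon/2)\cos2\pi u$ for $u\in[0,1]$. Subtracting this from its value at $u=0$ gives
\begin{equation}\label{eq:identity}
\psi(0)-\psi(u)-\psi(1-u)=\varepsilon\sin^2\pi u .
\end{equation}

Take $x\in\mathbb R$ and let $u=\min\{\dist(x,B'),1/2\}$. At most two points of $B'$ are at distance less than one from $x$. The nearer one is at distance at least $u$ and the other at distance at least $1-u$. By monotonicity, \eqref{eq:identity} and $\sin\pi u\ge2u\ge d(x,B')$,
\begin{equation}\label{eq:deficit}
\psi(0)-\sum_{a'\in B'}\psi(x-a')\ge\varepsilon\,d(x,B')^2 .
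\end{equation}
The same holds with $B$ in place of $B'$.

The function $\F\psi$ is integrable. Fourier inversion, separation and $2w_aw'_{a'}\le w_a^2+w_{a'}'^2$ give
\begin{align*}
\int\F\psi\,|\F\nu-\F\nu'|^2
&=\psi(0)\sum_{a\in B}w_a^2+\psi(0)\sum_{a'\in B'}w_{a'}'^2-2\sum_{a\in B}\sum_{a'\in B'}w_aw'_{a'}\psi(a-a')\\
&\ge\sum_{a\in B}w_a^2\Big\{\psi(0)-\sum_{a'\in B'}\psi(a-a')\Big\}
+\sum_{a'\in B'}w_{a'}'^2\Big\{\psi(0)-\sum_{a\in B}\psi(a-a')\Big\}.
\end{align*}
Apply \eqref{eq:psihat} on the left and \eqref{eq:deficit} on the right.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
A measure in $\mathcal C$ has at most $G/q$ atoms, which gives $L(\hat A)\le1+1/q$.

Let $W(\xi)=(1+\varepsilon-\xi^2)_+$, let $\|\cdot\|$ be the norm of $L^2(W)$, and let $\hat\nu$ be the minimizer of \eqref{eq:criterion}. On the event of Lemma~\ref{lem:fourier}, $\nu$ is feasible, so $\|\F\hat\nu-\F\nu\|\le2\|\hat c-\F\nu\|$. All atoms of $\nu$ and $\hat\nu$ have mass at least $qn$. By Lemmas~\ref{lem:stability} and~\ref{lem:fourier},
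\[
G(qn)^2L(\hat A)\le\frac{4xN}{\varepsilon}\,S,\qquad S=\int W(\xi)\left(e^{\kappa_\delta\xi^2}-1\right)d\xi .
\]
Since $N=Gn$, it suffices to show that $S/\varepsilon\le75\,V(\kappa_\delta)$.

If $\kappa_\delta\le1$, then $1/2\le\varepsilon\le1$ and $V(\kappa_\delta)\ge\kappa_\delta/2$. Therefore
\[
\frac S\varepsilon\le2e^2\kappa_\delta\int(2-\xi^2)_+\,\xi^2\,d\xi\le23\kappa_\delta\le46\,V(\kappa_\delta).
\]
If $\kappa_\delta>1$, put $\rho=\sqrt{1+\varepsilon}$. For $0\le\xi\le\rho$ we have $\rho(\rho-\xi)\le\rho^2-\xi^2\le2\rho(\rho-\xi)$. Since $\kappa_\delta\rho^2\le\kappa_\delta+1$,
\[
S\le2e^{\kappa_\delta\rho^2}\int_0^\infty2\rho z\,e^{-\kappa_\delta\rho z}\,dz\le\frac{4e^{\kappa_\delta+1}}{\kappa_\delta^2}.
\]
Hence $S/\varepsilon\le16e\cdot e^{\kappa_\delta}/(1+\kappa_\delta)\le70\,V(\kappa_\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take Gaussian errors and $\sigma_i=\sigma$ for all $i$. Put $s=\sigma/\sqrt T$, so that $\kappa=4\pi^2s^2$, and let $\phi_s$ be the $\mathcal N(0,s^2)$ density. The time averages $\bar y_i\sim\mathcal N(\mu_{g_i},s^2)$ are sufficient. Let $\tau^2=c_0r$, where $c_0$ is a small absolute constant.

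\emph{Step 1: two reductions.} In all designs below there is a known $\beta\in[1/2,1]$ with $|\mu_k-k/\beta|\le1/10$ for $k=1,\dots,G$. Let $\tilde\mu_k$ be a point of $\tilde A$ within $1/4$ of $k/\beta$ if there is one, and let $\tilde\mu_k=k/\beta$ otherwise. In the first case $d(\tilde\mu_k,A)=|\tilde\mu_k-\mu_k|$, and different $k$ use different points of $\tilde A$. In the second case $d(\mu_k,\tilde A)\ge0.15\ge|\tilde\mu_k-\mu_k|$. Thus
\begin{equation}\label{eq:coordinates}
G\,L(\tilde A)\ge\sum_{k=1}^G(\tilde\mu_k-\mu_k)^2 .
\end{equation}

We use Assouad's method (Tsybakov, 2009, Section 2.7). We construct laws $P_\omega$ indexed by $\omega\in\{0,1\}^Z$, for a finite set $Z$, with two properties:
\begin{enumerate}[label=(\Alph*)]
\item if $\omega$ and $\omega'$ differ in one coordinate, the total variation distance between $P_\omega$ and $P_{\omega'}$ is at most $1/2$;
\item there is a function $\tilde\omega$ of $\tilde A$ such that $L(\tilde A)\ge c\tau^2H$ under $P_\omega$, where $H$ is the fraction of coordinates in which $\tilde\omega$ and $\omega$ differ.
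\end{enumerate}
Let $\omega$ be uniformly distributed. By (A), each coordinate of $\tilde\omega$ is wrong with probability at least $1/4$. Hence $\E H\ge1/4$, and so $P(H\ge1/8)\ge1/7$. By (B),
\begin{equation}\label{eq:assouad}
P\big(L(\tilde A)\ge c\tau^2/8\big)\ge1/7 .
\end{equation}

\emph{Step 2: the case $\kappa\le1$.} Fix memberships with $\lfloor n\rfloor$ or $\lceil n\rceil$ units per group. Let $Z=\{1,\dots,G\}$, $\beta=1/2$ and $\mu_k=2k+\tau\omega_k$. These designs belong to $\mathcal P$. The Kullback--Leibler divergence between neighboring designs is at most $n\tau^2/s^2\le Cc_0$, because $V(\kappa)\le2\kappa$. Pinsker's inequality gives (A). Property (B) follows from \eqref{eq:coordinates} with $\tilde\omega_k=1\{\tilde\mu_k-2k\ge\tau/2\}$. The theorem now follows from \eqref{eq:assouad}.

In the remaining steps $\kappa>1$ and $G\ge C_*\kappa\log(4\kappa)$.

\emph{Step 3: the designs.} Let $\beta=1-1/(4\kappa)$ and
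\[
Z=4\kappa\mathbb Z\cap\left[\frac{G}{3\beta},\frac{2G}{3\beta}\right],
\]
so that $\#Z\ge G/(24\kappa)$. For $z\in Z$ define
\[
\chi_z(x)=\exp\left(-\cosh\frac{x-z}{\kappa}\right),\qquad e_z(x)=\exp\left(-\frac12\cosh\frac{x-z}{\kappa}\right).
\]
The function $\chi_z$ is entire. On the strip $|\operatorname{Im}x|\le\kappa/(2\pi)$ we have $\operatorname{Re}\cosh\{(x-z)/\kappa\}\ge0.9\cosh\{(\operatorname{Re}x-z)/\kappa\}$, and therefore
\begin{equation}\label{eq:bump}
|\chi_z(x)|+\kappa|\chi_z'(x)|+\kappa^2|\chi_z''(x)|\le Ce_z(\operatorname{Re}x).
\end{equation}
For $\omega\in[0,1]^Z$ put
\[
u(x)=\tau\sum_{z\in Z}\omega_z\chi_z(x),\qquad\theta(x)=\beta x+u(x).
\]
We have $\sum_ze_z\le C$ and $\tau^2\le c_0$. For small $c_0$, it follows that $|u|\le1/20$, $|u'|\le1/(4\kappa)$ and $|u''|\le1$ on the strip. In particular $1/2\le\theta'\le1$ on $\mathbb R$. For $k\in\mathbb Z$ define
\[
x_k=\theta^{-1}(k),\qquad w_k=1/\theta'(x_k)\in[1,2].
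\]
Nodes and weights of this form are familiar from the sampling formulas of de Branges (1968). The $x_k$ are $1$-separated, and $|x_k-k/\beta|=|u(x_k)|/\beta\le1/10$.

Under $P_\omega$ the group means are $\mu_k=x_k$ for $k=1,\dots,G$, and the memberships are drawn independently with probabilities proportional to $w_1,\dots,w_G$. The $\bar y_i$ are then i.i.d.\ with density proportional to
\[
f(y)=\sum_{k=1}^Gw_k\phi_s(y-x_k).
\]
Let $F$ be the same sum taken over all $k\in\mathbb Z$. Fix $z\in Z$, and let a dot denote the derivative with respect to $\omega_z$. Steps 4 and 5 show that, uniformly over $\omega\in[0,1]^Z$,
\begin{equation}\label{eq:fisher}
\int\frac{\dot f^2}{f}\,dy\le C\tau^2\kappa e^{-\kappa}.
\end{equation}

\emph{Step 4: the infinite mixture.} Apply Poisson summation to the Schwartz function $a\mapsto\phi_s(y-\theta^{-1}(a))/\theta'(\theta^{-1}(a))$ and substitute $a=\theta(x)$. This gives
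\[
F(y)=1+2\operatorname{Re}\sum_{j\ge1}\int\phi_s(y-x)\,e^{2\pi\ii j\theta(x)}\,dx .
\]
The term with $j=0$ equals one for every $\omega$. This is the exact cancellation mentioned after the theorem.

Move the contour to $\operatorname{Im}x=\eta$, where $\eta=2\pi s^2=\kappa/(2\pi)$. This is justified because the integrand is entire and has Gaussian decay in the strip. For real $x$,
\[
|\phi_s(y-x-\ii\eta)|=e^{\kappa/2}\phi_s(y-x),\qquad
\operatorname{Im}\theta(x+\ii\eta)\ge\eta\left(\beta-\frac1{4\kappa}\right)=\frac{\kappa-1/2}{2\pi}.
\]
The second bound uses that $u$ is real on $\mathbb R$ and $|u'|\le1/(4\kappa)$. The shifted series and its derivative in $\omega_z$ converge uniformly. Since $\dot\theta=\tau\chi_z$, \eqref{eq:bump} gives
\[
|\dot F(y)|\le C\tau e^{\kappa/2}\sum_{j\ge1}je^{-j(\kappa-1/2)}\,(\phi_s*e_z)(y)\le C\tau e^{-\kappa/2}(\phi_s*e_z)(y).
\]
By Young's inequality and $\int e_z^2\le C\kappa$,
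\begin{equation}\label{eq:full}
\int\dot F^2\,dy\le C\tau^2\kappa e^{-\kappa}.
\end{equation}

\emph{Step 5: boundary terms.} Write $p_k(y)=w_k\phi_s(y-x_k)$. Differentiating $\theta(x_k)=k$ and the definition of $w_k$ gives
\[
\dot x_k=-\tau w_k\chi_z(x_k),\qquad\dot w_k/w_k=-w_k\{\tau\chi_z'(x_k)+u''(x_k)\dot x_k\}.
\]
Because $s\ge1/(2\pi)$, it follows from \eqref{eq:bump} that
\begin{equation}\label{eq:score}
\frac{\dot p_k(y)^2}{p_k(y)}\le C\tau^2e_z(x_k)^2\left(1+\frac{|y-x_k|}{s}\right)^2\phi_s(y-x_k).
\end{equation}
Let $I=[1/\beta,G/\beta]$ and $D=G/10$. For large $C_*$ we have $D\ge\kappa\log(4\kappa)\ge\kappa$, and $z$ is at distance at least $2D$ from $I^c$. Call $k$ \emph{far} if $|x_k-z|\ge D$ and \emph{near} otherwise. Every $k\notin\{1,\dots,G\}$ is far. Separation gives $\sum_ke_z(x_k)\le C\kappa$.

For far $k$, we have $e_z(x_k)\le e^{-\kappa}$, because $\cosh(D/\kappa)\ge2\kappa$. For near $k$, the point $x_k$ is at distance at least $D$ from $I^c$. The integral over $I^c$ of the last two factors in \eqref{eq:score} is then at most $Ce^{-D^2/(4s^2)}\le Ce^{-\kappa}$. Summing over $k$,
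\begin{equation}\label{eq:edges}
\sum_{k\text{ far}}\int_{\mathbb R}\frac{\dot p_k^2}{p_k}+\sum_{k\text{ near}}\int_{I^c}\frac{\dot p_k^2}{p_k}\le C\tau^2\kappa e^{-\kappa}.
\end{equation}

By separation, $F\le C$ everywhere. Also $f\ge c$ on $I$. Indeed, each $y\in I$ has at least $c(1+s)$ of the points $x_1,\dots,x_G$ within distance $3+s$, and each of them contributes at least $c/s$. By the Cauchy--Schwarz inequality,
\[
(\dot F-\dot f)^2\le F\sum_{k\text{ far}}\frac{\dot p_k^2}{p_k},\qquad\frac{\dot f^2}{f}\le\sum_{k=1}^G\frac{\dot p_k^2}{p_k}.
\]
On $I$, use $\dot f^2/f\le C\{\dot F^2+(\dot F-\dot f)^2\}$ and the first inequality. On $I^c$, use the second. Then \eqref{eq:full} and \eqref{eq:edges} give \eqref{eq:fisher}.

\emph{Step 6: verification of (A) and (B).} Let $\omega$ and $\omega'$ differ only in coordinate $z$, and let $f_\omega$ and $f_{\omega'}$ be the corresponding functions $f$. Integrating along the segment between them, \eqref{eq:fisher} gives
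\[
\|\sqrt{f_\omega}-\sqrt{f_{\omega'}}\|_2^2\le C\tau^2\kappa e^{-\kappa}.
\]
We have $\int f_\omega\ge G$, and $\|a/\|a\|-a'/\|a'\|\|\le2\|a-a'\|/\|a\|$ in any normed space. The squared Hellinger distance between the normalized densities is thus at most $C\tau^2\kappa e^{-\kappa}/G$. Squared Hellinger distance is subadditive over the $N$ units and dominates the squared total variation distance. The latter is therefore at most $Cn\tau^2\kappa e^{-\kappa}\le Cc_0$, where we used $r\le e^\kappa/(\kappa n)$. This proves (A) for small $c_0$.

For (B), let $\mathcal K_z=\{k:|k/\beta-z|\le\kappa\}$. These are disjoint subsets of $\{1,\dots,G\}$, each with at least $\kappa/2$ elements. For $k\in\mathcal K_z$ we have $|x_k-z|\le1.1\kappa$. Hence $\chi_z(x_k)\ge e^{-\cosh1.1}>0.18$ and
\[
\sum_{z'\ne z}\chi_{z'}(x_k)\le2\sum_{j\ge1}e^{-\cosh(4j-1.1)}<0.01 .
\]
Thus $k-\beta\mu_k=u(x_k)$ is at least $0.18\tau$ if $\omega_z=1$ and at most $0.01\tau$ if $\omega_z=0$. Let $\tilde\omega_z$ be the majority value of $1\{k-\beta\tilde\mu_k\ge0.1\tau\}$ over $k\in\mathcal K_z$. If $\tilde\omega_z\ne\omega_z$, then $|\tilde\mu_k-\mu_k|\ge0.08\tau$ for at least $\kappa/4$ indices in $\mathcal K_z$. Together with \eqref{eq:coordinates} and $\#Z\ge G/(24\kappa)$, this gives (B).

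\emph{Step 7: nonrandom memberships.} Under $P_\omega$ each group size is binomial with mean at least $n/2$. By the Chernoff bound, some group has fewer than $n/4$ units with probability at most $Ge^{-n/16}$, which is at most $1/56$ for large $C_*$. Conditionally on $\omega$ and on memberships outside this event, the law of the data belongs to $\mathcal P$. By \eqref{eq:assouad}, one of these conditional laws gives probability at least $1/7-1/56=1/8$ to the event $L(\tilde A)\ge c\tau^2/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $\kappa\le2\log n$, the conditions of Theorem~\ref{th:lower} hold eventually. If $\kappa>2\log n$, then $\mathcal P$ contains the class with $\kappa=2\log n$, for which $r=1$ eventually. In both cases no estimator has loss $o_p(r)$, even along a subsequence.

For i), condition \eqref{eq:length} holds eventually. If $\kappa\le2\log N$, then $\kappa_\delta\le\min\{2\kappa,\kappa+2\}$, so $V(\kappa_\delta)\le CV(\kappa)$. If $\kappa>2\log N$, then $r=1$ eventually. The two bounds of Theorem~\ref{th:upper} give $L(\hat A)=O_p(r)$.

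The oracle rate for $L$ is $\kappa/n$, and $r/(\kappa/n)=\min\{n/\kappa,V(\kappa)/\kappa\}$. For $\kappa=o(n)$ this ratio is bounded if and only if $\kappa$ is bounded, which proves a). Next, $r\to0$ if and only if $\kappa-\log(1+\kappa)-\log n\to-\infty$. This is equivalent to the condition in b).

For ii), choose $\delta\to0$ slowly enough that \eqref{eq:length} holds. Then both $V(\kappa)$ and $V(\kappa_\delta)$ equal $n^{\gamma+o(1)}$. The claims follow from Theorem~\ref{th:upper} and the first paragraph of this proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Since $\kappa_\delta=4\pi^2s_\delta^2$, we have $\int W_*(\xi)e^{\kappa_\delta\xi^2}d\xi=\pi$. On the event of Lemma~\ref{lem:fourier} with $W=W_*$, the measure $\nu$ is therefore feasible. The feasible measures in $\mathcal C_M$ form a nonempty compact set, so a maximizer $\hat\nu$ of the smallest gap exists and lies in $\mathcal C_M$. By the triangle inequality,
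\[
\int W_*|\F\hat\nu-\F\nu|^2\le4\pi xN .
\]
With $\varepsilon=1/(1+\kappa_\delta)$ and $\kappa_\delta\ge1$,
\[
\sup_\xi\frac{(1+\varepsilon-\xi^2)_+}{W_*(\xi)}\le2e^{\kappa_\delta+1}\,\frac{1+2s_\delta^2}{s_\delta}\le C\kappa_\delta^{1/2}e^{\kappa_\delta}.
\]
Lemma~\ref{lem:stability} now gives $G(qn)^2L(\hat A_*)\le CxN\kappa_\delta^{3/2}e^{\kappa_\delta}$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Beskos, A., O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B} 68, 333--382.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item Chen, F., S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
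\item de Branges, L. (1968). \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall.
\item Devroye, L., M. Lerasle, G. Lugosi and R. I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44, 2695--2725.
\item Diederichs, B. (2019). Well-posedness of sparse frequency estimation. arXiv preprint.
\item Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Economics Letters} 203, 109844. arXiv:2008.04708.
\item Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.
\item Hockmann, M. and S. Kunis (2021). Sparse super resolution is Lipschitz continuous. arXiv preprint.
\item Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. \emph{Mathematische Zeitschrift} 41, 367--379.
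\item Langevin, R. (2026). Bias-reduced estimation of finite mixtures: An application to latent group structures in panel data. arXiv:2601.20197.
\item Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}.
\item Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
\item Qiao, M., G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer (2022). A Fourier approach to mixture learning. \emph{Advances in Neural Information Processing Systems} 35.
\item Regev, O. and A. Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. \emph{Proceedings of the 58th IEEE Symposium on Foundations of Computer Science}.
\item Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
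\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.
\end{list}

\end{document}
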